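# A Short Proof of Near-Optimal Regret for a Biased Graph Neural Network Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

Neighbor sampling keeps the training of graph neural networks (GNN) affordable, and bandit algorithms can learn which neighbors to sample. Zhang, Wipf, Gan and Song proposed such a sampler, Thanos, and bounded its dynamic regret at a node of degree $K$ by $O\big((K\ln K)^{1/3}(T\sqrt{\ln T})^{2/3}\big)$. We give a short, self-contained proof of this bound. The normalizer of capped exponential weights solves a one-dimensional convex minimization, and the minimum value is a potential that treats capped and uncapped arms alike, for rewards of either sign. We use two conventions on which the original proof also relies: the rates are tuned to the restart period, and the practical reward does not depend on the current sample. The printed statement departs from both, and we show that either departure makes it false.

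## 1 Introduction

Graph convolution networks (GCN) [8] compute the representation of a node from those of its neighbors, so the cost of a training step grows quickly with depth. Sampling a few neighbors per node controls this cost [7], and Liu et al. [10] proposed learning the sampling distribution with a bandit algorithm. Zhang et al. [16] added a biased reward and periodic restarts. Their main result, Theorem 3, bounds the regret of the resulting sampler against an oracle that may choose new neighbors at every step.

However, the proof passes through three lemmas and several pages of calculation, including separate accounts for the arms whose probability is capped at one. As we explain in Section 2.3, it also leaves three issues open. First, the printed rates are tuned to the wrong horizon. Second, one of the two rewards is defined through the current sample but analyzed as if it were not. Third, the other reward can be negative, while the bandit analysis requires nonnegative rewards.

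In this paper, we replace that analysis with one potential inequality. Section 3.1 expresses the policy through a single threshold, and Section 3.2 obtains the potential by minimizing over this threshold. Section 3.3 bounds the variation of both rewards at once. Section 4 then gives the regret bound, with the same rate, range of $T$ and assumptions on the network as in [16]. Finally, Section 5 shows that the first two issues require a correction of the statement. The complete proof is in Appendices A–C and cites no regret bound.

## 2 Background

### 2.1 Graph Neural Networks and Sampling Rewards

At training step $t$, a GCN with features $h^{(0)}_{i,t}=X_i$ and fixed edge weights $a_{ui}>0$ computes
$$h^{(j+1)}_{u,t}=\sigma\Big(\sum_{i\in\mathcal N_u}a_{ui}h^{(j)}_{i,t}W^{(j)}_t\Big).$$
Fix a layer $l\ge1$ and a node $v$ with neighbors $\{1,\dots,K\}$, and put $z_{i,t}=a_{vi}h^{(l)}_{i,t}$. Both rewards of [16] have the form
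$$r_{i,t}=\phi\big(\langle z_{i,t},\,2\bar z_t-z_{i,t}\rangle\big),\qquad \bar z_t=\frac1{|B|}\sum_{j\in B}z_{j,t}. \tag{1}$$
The *exact reward* (their Eq. 3) takes $B=\mathcal N_v$ and $\phi$ the identity. The *practical reward* (their Eq. 4) takes a set $B$ of $k$ neighbors and $\phi=\mathrm{ReLU}$.

### 2.2 Neighbor Sampling as a Bandit with Multiple Plays

Each step samples a set $S_t$ of $k$ neighbors, also called arms. We assume $1\le k<K$, since $k=K$ gives zero regret. The Exp3.M rule [14] converts positive weights $w_i$ into probabilities
$$p_i=k\Big((1-\gamma)\frac{w_i'}{\sum_jw_j'}+\frac\gamma K\Big),\qquad w_i'=\min\{w_i,\bar a\}. \tag{2}$$
Here $\bar a=\infty$ if this leaves every $p_i\le1$. Otherwise $\bar a$ is the level at which the capped arms have $p_i=1$. DepRound [6] then draws a $k$-element set containing each $i$ with probability $p_i$. We use no other property of it.

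The reward vector $r_t$ may depend on the entire past, but is determined before $S_t$ is drawn. The regret of [16, Eq. 9] is
$$\mathcal R(T)=\sum_{t=1}^T\Big(\max_{|A|=k}\sum_{i\in A}\mathbb E\,r_{i,t}-\mathbb E\sum_{i\in S_t}r_{i,t}\Big). \tag{3}$$
With constants $C_r,\bar C_v>0$ defined in Section 3.3, the restart period is
$$\Delta_T=(\bar C_v\ln T)^{-2/3}(K\ln K)^{1/3}T^{2/3},$$
and the rates tuned to a horizon $H$ are
$$\eta=\sqrt{\frac{2k\ln(K/k)}{C_r(e^{C_r}-1)KH}},\qquad \gamma=\min\{1,\gamma_0\},\qquad \gamma_0=\sqrt{\frac{(e^{C_r}-1)K\ln(K/k)}{2kC_rH}}. \tag{4}$$

### 2.3 Limitations of the Existing Analysis

**Tuning horizon.** The theorem in [16] prints $H=T$. Its proof applies their Lemma 4 to batches of length $\Delta_T$, which requires $H=\Delta_T$. This is also how the underlying Rexp3 algorithm [5] is tuned. We take $H=\Delta_T$.

**Dependence on the current sample.** The practical reward is printed with $B=S_t$. The proofs in [16] instead treat it as a function of $S_1,\dots,S_{t-1}$, and use the same set $B$ at steps $t$ and $t+1$. Accordingly, we hold $B$ fixed. Section 4 states what remains true for $B=S_t$.

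**Negative rewards.** The proof of their Lemma 4 uses nonnegativity, for example when it adds the capped arms back to the sum. The exact reward can be negative. Our proof closes this gap without changing the statement.

## 3 Towards a Simpler Analysis of Regret

We first rewrite the policy, then derive its potential, and finally bound how fast training moves the rewards.

### 3.1 Rethinking the Cap

Suppose $0<\gamma<1$. Set $x_i=\ln w_i$, $e^\lambda=\frac1k\sum_jw_j'$ and $c=\frac{1-\gamma k/K}{1-\gamma}>1$. Then (2) reads
$$p_i=(1-\gamma)q_i+\frac{\gamma k}K,\qquad q_i=\min\{c,e^{x_i-\lambda}\},\qquad \sum_iq_i=k. \tag{5}$$
The arms interact only through the threshold $\lambda$.

### 3.2 Interpreting the Resulting Threshold

The condition $\sum_iq_i=k$ says exactly that $\lambda$ attains the minimum in
$$F(x)=\min_{\lambda\in\mathbb R}\Big\{k\lambda+\sum_i\psi(x_i-\lambda)\Big\},\qquad \psi(u)=\int_{-\infty}^u\min\{c,e^s\}\,ds. \tag{6}$$
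Indeed, the expression in braces is convex in $\lambda$, with derivative $k-\sum_i\min\{c,e^{x_i-\lambda}\}$.

After an update of $x$, we can therefore bound $F$ from above by *keeping the old threshold*. We never need to know how the threshold moves or which arms are capped.

**Lemma 1 (Potential Inequality).** *Let $x_1=0$ and $x_{t+1}=x_t+y_t$, where all $y_{i,t}\le2$. Let $q_t$ be obtained from $x_t$ by (5). For every $k$-element set $A$ and every $n$,*
$$\sum_{t=1}^n\langle\mathbf 1_A-q_t,y_t\rangle\le k\ln\frac Kk+2\sum_{t=1}^n\sum_iq_{i,t}y_{i,t}^2 .$$

### 3.3 Accounting for the Motion of the Weights

We use the assumptions of [16]:

- **Activation:** $\sigma$ is $C_\sigma$-Lipschitz and $\sigma(0)=0$.
- **Parameters:** $\|W_t^{(j)}\|\le C_\theta$ in spectral norm, for all $j$ and $t\le T$.
- **Gradients:** SGD uses step size $1/t$, and the stochastic loss satisfies $\sum_j\|\nabla_{W_t^{(j)}}\widehat{\mathcal L}\|\le C_g$.

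Let $\bar D$ be the largest degree and $\bar A$ the largest edge weight. Put $C_x=\max_u\|\sum_{i\in\mathcal N_u}a_{ui}X_i\|$ and $G=C_\sigma C_\theta\bar D\bar A$. The constants of [16] are
$$C_z=G^{l-1}\bar AC_\sigma C_\theta C_x,\qquad C_r=3C_z^2,\qquad \bar C_v=12C_z^2C_g/C_\theta .$$

**Lemma 2 (Variation Budget).** *Under these assumptions, both rewards (1) satisfy $|r_{i,t}|\le C_r$ and*
$$\sum_{t=1}^{T-1}\|\mathbb E\,r_{t+1}-\mathbb E\,r_t\|_\infty\le\bar C_v\ln T. \tag{7}$$

## 4 Main Result: The Regret of Thanos

**Algorithm 1 (Thanos at node $v$ [16, Algorithm 2]).** For $t=1,\dots,T$:

1. If $t=1$ or $\lceil\Delta_T\rceil$ divides $t$, start a new batch by setting every $w_{i,t}=1$.
2. Compute $p_t$ by (2), draw $S_t$, and observe the rewards of its members.
3. For every $i$, set $w_{i,t+1}=w_{i,t}e^{y_{i,t}}$, where $y_{i,t}=\eta\,r_{i,t}\mathbf 1\{i\in S_t\}/p_{i,t}$.
4. Take an SGD step on the network.

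**Theorem 3 (Regret Bound).** *Let $T\ge K\ge2$, and run Algorithm 1 with the rates (4) for $H=\Delta_T$. Suppose the rewards lie in $[-C_r,C_r]$ and satisfy (7). By Lemma 2, this holds for both the exact and the practical reward. Then*
$$\mathcal R(T)\le\bar C\,(K\ln K)^{1/3}\big(T\sqrt{\ln T}\big)^{2/3},$$
*where $\bar C=(7b+2k)\bar C_v^{1/3}+2b\,\bar C_v^{-1/3}$ and $b=\sqrt{kC_r(e^{C_r}-1)/2}$.*

As in [16], the constant depends only on $k$, $C_r$ and $\bar C_v$. We do not need the extra assumption $\bar C_v\ge\bar D$ made inside the original proof. Table 1 compares the two arguments.

**Table 1: Comparison of the proofs.**

| Step | Proof in [16] | This proof |
|---|---|---|
| Variation budget | Two lemmas, an unrolled recursion, each reward separately | Change one matrix at a time, both rewards together |
| Static oracle | Split capped from uncapped arms, compare two normalizers, apply AM–GM, restore capped rounds | Keep the old threshold and telescope |
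| Dynamic oracle | Contradiction argument for the best set of a batch | Compare with the first step of the batch |
| Negative rewards | Not covered | Covered |

The same proof gives two extensions, checked at the end of Appendix C.

**Sample-dependent rewards.** The theorem also holds when the observed reward depends on $S_t$, provided $r_{i,t}$ in (3) and (7) denotes its mean given the past and the event $i\in S_t$. This includes $B=S_t$. In that case (7) remains a hypothesis, which Lemma 2 does not supply.

**Frozen weights.** Thanos updates every weight, whereas the original Exp3.M, analyzed in Lemma 4 of [16], leaves capped weights unchanged. The theorem holds for that variant when rewards are nonnegative, which is the case their argument addresses. We make no claim about that variant with negative rewards.

## 5 Counterexamples

Neither convention of Section 2.3 can be dropped. Each example below is a fixed GCN with $K=3$ that satisfies all assumptions of Section 3.3. The proofs are in Appendix D and play no part in the proof of Theorem 3.

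**Proposition 4 (Printed Rates).** *With $H=T$, $k=1$ and the exact reward, Algorithm 1 can have $\mathcal R(T)=\Omega\big(T^{5/6}(\ln T)^{2/3}\big)$.*

**Proposition 5 (Printed Practical Reward).** *Let $k=2$, and evaluate the practical reward of every arm in (3), sampled or not, with $B=S_t$. For either $H=T$ or $H=\Delta_T$, Algorithm 1 can have $\mathcal R(T)\ge T$ for all large $T$.*

## 6 Related Work

The algorithm, the rate and the idea of deriving a variation budget from SGD are due to Zhang et al. [16]. Theirs is the only earlier proof we know. It combines the analysis of Uchiya et al. [14], which extends Exp3 [4] to multiple plays, with the restart argument of Besbes et al. [5]. Vural et al. [15] likewise treat capped arms separately. We keep the restart argument, in the standard form that compares with the optimum at the start of a batch (see, e.g., [17, §6.1]).

The tools behind Lemma 1 are also known. Implicit normalization by a threshold appears in Audibert and Bubeck [2], and Abernethy et al. [1] analyze bandit policies as gradients of smooth potentials. The function (6) smooths the threshold formula of Rockafellar and Uryasev [12]. Up to normalization, it is the dual form of the KL-penalized conditional value at risk in Levy et al. [9]; see also Todd [13] on smoothing sums of the $k$ largest entries. Lemma 1 is thus an entropic regularization bound, of the kind used for semi-bandits in [3]. Deriving it from the general theory would require identifying (2) with a constrained entropy maximizer and then bounding a Bregman divergence. The scalar minimization replaces both steps.

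Finally, the perturbation estimate in Lemma 2 is of a type familiar from norm-based generalization bounds [11].

## 7 Conclusion

We proved the regret bound for Thanos from one potential inequality and one Lipschitz estimate. The proof has no case analysis for the cap, and it covers the signed reward that the earlier argument did not. The printed theorem is false in two respects, and the full rate holds under the conventions on which its original proof relies.

## Appendix A: The Proof of the Potential Inequality

**Proof of Lemma 1.** For all real $u$ and $s$, the number $\psi'(u+s)$ lies between $\psi'(u)$ and $e^s\psi'(u)$. Integrating over $s$ from $0$ to $y$ gives, for every $y\le2$ of either sign,
$$\psi(u+y)-\psi(u)-y\psi'(u)\le(e^y-1-y)\psi'(u)\le2y^2\psi'(u).$$
The threshold $\lambda_t$ of (5) attains the minimum in $F(x_t)$, and $\psi'(x_{i,t}-\lambda_t)=q_{i,t}$. Using the same threshold in $F(x_{t+1})$ yields
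$$F(x_{t+1})\le F(x_t)+\langle q_t,y_t\rangle+2\sum_iq_{i,t}y_{i,t}^2. \tag{8}$$
The choice $\lambda=\ln(K/k)$ shows that $F(0)\le k\ln(K/k)+k$. The convex function $\psi$ is nonnegative and lies above its tangent $1+u$ at zero. Applying the tangent bound on $A$ and nonnegativity elsewhere gives $F(x)\ge k+\langle\mathbf 1_A,x\rangle$. Now sum (8) over $t$ and use $x_{n+1}=\sum_ty_t$. ∎

## Appendix B: The Proof of the Variation Budget

**Proof of Lemma 2.** Measure the embeddings of a layer by their largest norm over nodes, and consider any weight matrices of norm at most $C_\theta$. Each layer is then $G$-Lipschitz in its input. Since $\sigma(0)=0$, induction shows that the aggregate $\sum_ia_{ui}h_i^{(j)}$, which multiplies $W^{(j)}$, has norm at most $G^jC_x$. In particular, $\|z_{i,t}\|\le C_z$.

For $j<l$, changing $W^{(j)}$ alone by $E$ therefore moves layer $j+1$ by at most $C_\sigma G^jC_x\|E\|$. It moves $z_i$ by at most
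$$\bar A\,G^{l-1-j}\cdot C_\sigma G^jC_x\|E\|=(C_z/C_\theta)\|E\|.$$
Pass from step $t$ to step $t+1$ one matrix at a time. This gives $\|z_{i,t+1}-z_{i,t}\|\le\delta_t:=C_zC_g/(C_\theta t)$.

The two factors of the inner product in (1) have norms at most $C_z$ and $3C_z$, and move by at most $\delta_t$ and $3\delta_t$. Since $\phi$ is 1-Lipschitz and $\phi(0)=0$,
$$|r_{i,t}|\le3C_z^2,\qquad |r_{i,t+1}-r_{i,t}|\le6C_z\delta_t=\frac{\bar C_v}{2t}\le\bar C_v\ln\frac{t+1}t .$$
These bounds hold on every trajectory. Taking expectations and summing proves (7). ∎

## Appendix C: The Regret against the Dynamic Oracle

**Proof of Theorem 3.** Put $\varepsilon=b\sqrt{K\ln(K/k)/\Delta_T}$. The rates (4) with $H=\Delta_T$ satisfy
$$\gamma_0kC_r=\varepsilon,\qquad \frac k\eta\ln\frac Kk=\varepsilon\Delta_T,\qquad \frac{\eta C_rK}{\gamma_0k}=\frac{2C_r}{e^{C_r}-1}\le2. \tag{9}$$
We will show that
$$\mathcal R(T)\le\varepsilon(7T+\Delta_T)+2k\Delta_T\bar C_v\ln T. \tag{10}$$
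If $\gamma_0\ge1$, this follows from $\mathcal R(T)\le2kC_rT\le2\varepsilon T$. So assume $\gamma=\gamma_0<1$.

*One batch.* Fix a batch of $n$ steps and a deterministic $k$-element set $A$. Since $p_{i,t}\ge\gamma k/K$, (9) gives $|y_{i,t}|\le2$. Conditionally on the past,
$$\mathbb E_t\,y_{i,t}=\eta r_{i,t},\qquad \mathbb E_t\,y_{i,t}^2\le\frac{\eta^2C_r^2}{p_{i,t}},\qquad \mathbb E_t\sum_{i\in S_t}r_{i,t}=\langle p_t,r_t\rangle. \tag{11}$$
By (5), we have $(1-\gamma)q_{i,t}\le p_{i,t}$ and
$$\mathbf 1_A-p_t=(1-\gamma)(\mathbf 1_A-q_t)+\gamma\big(\mathbf 1_A-\tfrac kK\mathbf 1\big),$$
where the last term has $\ell_1$-norm at most $2\gamma k$. Multiply Lemma 1 by $(1-\gamma)/\eta$ and take expectations. With (9), this gives
$$\sum_{t\in\text{batch}}\mathbb E\langle\mathbf 1_A-p_t,r_t\rangle\le\frac k\eta\ln\frac Kk+2\eta C_r^2Kn+2\gamma kC_rn\le\varepsilon(\Delta_T+6n). \tag{12}$$

*All batches.* Choose $A$ optimal for $\mathbb E\,r_s$, where $s$ is the first step of the batch. Let $V$ be the part of the sum (7) that lies within the batch. For each step $t$ of the batch and each $k$-element set $A'$,
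$$\langle\mathbf 1_{A'}-\mathbf 1_A,\mathbb E\,r_t\rangle\le\langle\mathbf 1_{A'}-\mathbf 1_A,\mathbb E\,r_t-\mathbb E\,r_s\rangle\le2kV.$$
The middle term vanishes at $t=s$, and the batch has at most $\Delta_T$ other steps. So the batch contributes at most $\varepsilon(\Delta_T+6n)+2k\Delta_TV$ to (3). Summing over at most $T/\Delta_T+1$ batches proves (10).

Finally, let $M=(K\ln K)^{1/3}(T\sqrt{\ln T})^{2/3}$. Substituting $\Delta_T$ gives
$$\varepsilon T\le b\,\bar C_v^{1/3}M,\qquad \Delta_T\bar C_v\ln T=\bar C_v^{1/3}M,\qquad \Delta_T\le2\bar C_v^{-2/3}T,$$
where the last inequality uses $2\le K\le T$. Hence (10) is at most $\bar CM$. ∎

**The two extensions.** For sample-dependent rewards, $y_{i,t}$ is formed from the observed reward, and $r_{i,t}$ is its mean given the past and $i\in S_t$. Both $|y_{i,t}|\le2$ and (11) still hold, so the proof is unchanged.

For frozen weights, let $U_t$ be the set of capped arms, which is determined by the past. The argument gives (12) with the coordinates of $r_t$ in $U_t$ replaced by zero. Since $p_{i,t}=1$ on $U_t$, restoring them adds $-\sum_{i\in U_t\setminus A}r_{i,t}\le0$ at each step. So (12) holds as written.

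## Appendix D: The Proofs for the Counterexamples

Any three vectors $z_1,z_2,z_3$ occur as constant embeddings at layer $l=1$. Give $v$ three neighbors, attach a leaf with feature $z_i$ to neighbor $i$, and set all other features to zero. Use unit edge weights, identity activation, identity weight matrices and a constant loss. The assumptions hold with $C_\sigma=C_\theta=C_g=1$.

We let $T\to\infty$, so that $\eta,\gamma\to0$. The last relation in (9) holds for every $H$. The rewards below are nonnegative, so $0\le y_{i,t}\le2$.

**Proof of Proposition 4.** Take the scalars $(z_1,z_2,z_3)=(1,1,0)$. The exact rewards are $(\frac13,\frac13,0)$, so step $t$ has regret $\mathbb E\,p_{3,t}/3$. No arm is capped because $k=1$.

Let $Z_t=\sum_iw_{i,t}\ge3$. Since $w_{3,t}=1$, we have $p_{3,t}\ge1/Z_t$. From $e^y\le1+4y$ on $[0,2]$ we get $\mathbb E_tZ_{t+1}\le(1+4\eta/3)Z_t$ within a batch. Hence $\mathbb E\,Z_t\le3e^{4/3}<12$ during its first $\lfloor1/\eta\rfloor$ steps. By Jensen's inequality, each of these steps has regret at least $1/36$.

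For $H=T$ we have $1/\eta=\Theta(\sqrt T)=o(\Delta_T)$. Therefore
$$\mathcal R(T)=\Omega\Big(\frac T{\eta\Delta_T}\Big)=\Omega\big(T^{5/6}(\ln T)^{2/3}\big).\qquad∎$$

**Proof of Proposition 5.** Take $z_1=(5,2)$, $z_2=(5,-2)$ and $z_3=(4,0)$. The rewards are as follows.

| $S_t$ | Arm 1 | Arm 2 | Arm 3 |
|---|---|---|---|
| $\{1,2\}$ | 21 | 21 | 24 |
| $\{1,3\}$ | 20 | 12 | 20 |
| $\{2,3\}$ | 12 | 20 | 20 |

In these three cases, the set $A=\{1,3\}$ earns $3$, $0$ and $-8$ more than $S_t$. So step $t$ has regret at least $3-11\,\mathbb E\,p_{3,t}$. It remains to show that the algorithm usually abandons arm 3.

Fix a batch and put $\rho_i=w_3/w_i$ for $i=1,2$. Call a step *regular* if $\rho_1,\rho_2\le3/2$ at that step and at all earlier steps of the batch. By (5), $p_j/p_m\le\max\{1,w_j/w_m\}$ for all arms $j,m$. The probabilities are at most 1 and sum to 2, so at a regular step
$$p_3\le\frac67,\qquad p_i\ge\frac25,\qquad \frac1{p_3}\le\frac{15}{4\rho_i}\qquad(i=1,2).$$
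The table then gives
$$\mathbb E_t[y_3-y_i]=-\eta\,\frac{1-p_3}{p_i}\le-\frac\eta7,\qquad \mathbb E_t[y_3^2+y_i^2]=O(\eta^2/\rho_i).$$
The next value of $\rho_i$ is $\rho_i'=\rho_ie^{y_3-y_i}$, and the exponent is bounded. By Taylor's theorem,
$$\mathbb E_t(\rho_i')^8\le\Big(1-\frac{8\eta}7\Big)\rho_i^8+O(\eta^2\rho_i^7)\le(1-\eta)\rho_i^8+O(\eta^9). \tag{13}$$
The second inequality holds because the error term is at most $\eta\rho_i^8/7$ unless $\rho_i=O(\eta)$.

Let $Y=\rho_1^8+\rho_2^8$, which starts at 2. Stopped at the first irregular step, it has mean at most $2+O(\eta^9\Delta_T)=2+o(1)$. By Markov's inequality, the batch contains an irregular step with probability at most $(2+o(1))(2/3)^8<1/10$. Iterating (13) also shows that, $s$ steps into the batch,
$$\mathbb E\big[Y\,\mathbf 1\{\text{regular}\}\big]\le2(1-\eta)^s+O(\eta^8).$$

Since $c>1$ and $\sum_jq_j=2$, some arm $i\in\{1,2\}$ is uncapped. For this arm $q_3\le\rho_iq_i\le2Y^{1/8}$, so $p_3\le\gamma+2Y^{1/8}$. Jensen's inequality now gives $\mathbb E\,p_3\le1/10+o(1)$ whenever $s\ge\eta^{-1}\ln(1/\eta)$. For either choice of $H$, this excludes only $o(\Delta_T)$ steps per batch. Thus $\mathcal R(T)\ge(3-\frac{11}{10}-o(1))T$, which exceeds $T$ for large $T$. ∎
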